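# Sharp Weights for the Tail Empirical Distribution Function along Arbitrary Intermediate Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drees, de Haan and Li test the extreme value condition with a Cramér–von Mises distance $T_n$, with weight $x^{\eta-2}$, $\eta>0$, between the $k$ largest observations and a fitted generalized Pareto tail. We determine which weights remain possible when $k$ is an arbitrary intermediate sequence. Let $\gamma>-1/2$, and fit the tail by a consistent root of the likelihood equations. Then $T_n\to0$ in probability for all $F\in D(G_\gamma)$ and all such $k$ if and only if $\gamma>0$, or $\gamma=0$ and $\eta\ge1$, or $\gamma<0$ and $\eta>1+2\gamma$. For normal samples and $k=\lfloor n^\kappa\rfloor$ with $3/4<\kappa<1$, $T_n$ diverges for every $\eta<1$. Under a second order condition we prove weighted approximations for all intermediate sequences. Their weights are optimal for $\gamma=0$, whatever estimators are used, and optimal among powers for $\gamma<0$ under maximum likelihood.

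*AMS Subject Classification:* primary 62G32; secondary 62G30, 62G10

*Key words:* domain of attraction, lower bound, maximum likelihood, tail empirical distribution function, weighted approximation

## 1 Introduction

A test of the extreme value condition compares the largest observations with a fitted generalized Pareto distribution. Since the far tail matters most in applications, one wants to weight it heavily. The weight is limited by the requirement that the distance be small when the condition is true.

Let $X_1,\dots,X_n$ be i.i.d. with distribution function (d.f.) $F$, order statistics $X_{i,n}$ and empirical survival function $\bar F_n$. Put $U(t)=F^\leftarrow(1-1/t)$ and $\varphi_\gamma(z)=(e^{\gamma z}-1)/\gamma$, with $\varphi_0(z)=z$. The condition $F\in D(G_\gamma)$ means that, for some positive $\tilde a$,

$$\frac{U(te^z)-U(t)}{\tilde a(t)}\to\varphi_\gamma(z),\qquad t\to\infty. \tag{1.1}$$

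The second order condition is

$$\frac1{A(t)}\Big(\frac{U(te^z)-U(t)}{\tilde a(t)}-\varphi_\gamma(z)\Big)\to H(z):=\int_0^ze^{\gamma y}\varphi_\rho(y)\,dy, \tag{1.2}$$

where $\rho\le0$ and $A(t)\to0$ is eventually of constant sign. The convergence is then locally uniform, and $|A|$ is regularly varying with index $\rho$ (de Haan and Stadtmüller, 1996).

Throughout, $k=k_n$ is an intermediate sequence: $k\to\infty$ and $k/n\to0$. For shape $\xi$, scale $\sigma>0$, location $b$ and $\eta>0$, define

$$D_n(x;\xi,\sigma,b)=\frac nk\bar F_n\Big(b+\sigma\frac{x^{-\xi}-1}{\xi}\Big)-x,\qquad T_n(\xi,\sigma,b)=\int_0^1D_n(x;\xi,\sigma,b)^2x^{\eta-2}dx.$$

Drees, de Haan and Li (2002), henceforth DHL, approximate $D_n$ at estimated parameters, assuming (1.2), $\gamma>-1/2$ and

$$\sqrt k\,A(n/k)=O(1). \tag{1.3}$$

Their weight is $x^{-1/2+\epsilon}$. If the bias in (1.3) tends to zero, they obtain a limit law for $kT_n$ for every $\eta>0$. In the exceptional case $\gamma=\rho=0$ they use powers of $1+|\log x|$ and require $\eta\ge1$. Hüsler and Li (2006) study the choice of $\eta$ by simulation.

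Comparable results for quantiles need less. The approximation of Drees (1998) does not require (1.3), and the distance of Dietrich, de Haan and Hüsler (2002) tends to zero without any second order condition. Since $A$ is unknown, it is natural to ask whether the results of DHL extend in the same way.

We show that they do for $\gamma>0$, and we find the exact price for $\gamma\le0$. In particular, $\eta=1$ gives the heaviest weight for which the maximum likelihood distance is small under the whole null hypothesis. For $\gamma=\rho=0$, the logarithmic weights of DHL can be improved while $k$ is bounded by a power of $1/|A(n/k)|$. Beyond that range they cannot in general be improved by any choice of estimators. None of the counterexamples satisfies both (1.2) and (1.3), so they do not contradict the limit theorem of DHL.

The proofs require the behavior of the maximum likelihood estimator of Smith (1987) without (1.3). Zhou (2009) studied its existence and consistency under (1.1), while the expansions of Drees, Ferreira and de Haan (2004) and Dombry, Padoan and Rizzelli (2025) assume (1.3). Outside that range, a negative bias can push the fitted endpoint down until the sample maximum stops it. The estimator is then asymptotically a projection onto a half-line, as in classical boundary problems (Chernoff, 1954), but with a random boundary. The fitted probability of exceeding the sample maximum becomes far too small, and this single observation can make $T_n$ diverge.

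Section 2 states the results. Section 3 gives bounds for the excesses, and Section 4 treats the likelihood equations. The approximations are proved in Section 5 and the lower bounds in Section 6.

## 2 Main results

With $W_i=X_{n-i+1,n}-X_{n-k,n}$, the likelihood equations are

$$\frac1k\sum_{i=1}^k\log\Big(1+\frac{\hat\gamma}{\hat a}W_i\Big)=\hat\gamma,\qquad \frac1k\sum_{i=1}^k\Big(1+\frac{\hat\gamma}{\hat a}W_i\Big)^{-1}=\frac1{1+\hat\gamma}. \tag{2.1}$$

For $\hat\gamma=0$ they are read as $k^{-1}\sum W_i=\hat a$ and $k^{-1}\sum W_i^2=2\hat a^2$.

An *ML estimator* is a sequence $(\hat\gamma,\hat a)$ that solves (2.1) with probability tending to one and satisfies $\hat\gamma\xrightarrow{P}\gamma$ and $\hat a/\tilde a(n/k)\xrightarrow{P}1$. One exists whenever $F\in D(G_\gamma)$ with $\gamma>-1/2$ (Lemma 4.2). We write $D_n(x)$ and $T_n$ for the values at $(\hat\gamma,\hat a,X_{n-k,n})$. All statements about them hold for every ML estimator.

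**Theorem 2.1.** *Let $\gamma>-1/2$ and $\eta>0$. If*

$$\gamma>0,\qquad\text{or}\qquad\gamma=0,\ \eta\ge1,\qquad\text{or}\qquad\gamma<0,\ \eta>1+2\gamma, \tag{2.2}$$

*then $T_n\xrightarrow{P}0$ for every $F\in D(G_\gamma)$ and every intermediate sequence. Otherwise there are $F\in D(G_\gamma)$ and an intermediate sequence for which $T_n\xrightarrow{P}\infty$.*

For the approximations, let $a=\tilde a$ if $\gamma\ge0$ and $a(t)=-\gamma(U(\infty)-U(t))$ if $\gamma<0$. Represent $X_i=U(e^{E_i})$ with i.i.d. standard exponential $E_i$. Put $t_n=\exp(E_{n-k,n})$ and $\hat\sigma=\hat a/a(t_n)$. Under (1.2), let

$$A_n=A(n/k),\qquad\delta_n=k^{-1/2}+|A_n|,\qquad \Psi(z)=\begin{cases}H(z),&\gamma\ge0,\\ e^{\gamma z}\varphi_\rho(z)/(\gamma+\rho),&\gamma<0.\end{cases}$$

For Brownian bridges $B_n$ and $u\ge0$, define

$$\zeta_n(u)=e^{-\gamma u}\big[A_n\Psi(u)-(\hat\sigma-1)\varphi_\gamma(u)-(\hat\gamma-\gamma)\partial_\gamma\varphi_\gamma(u)\big],$$

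$$\Lambda_n(e^{-u})=k^{-1/2}B_n(e^{-u})+e^{-u}\zeta_n(u).$$

The counterparts of Proposition 2.1 and Theorem 2.2 of DHL are

$$\sup_{0<x\le1}h(x)|D_n(x)-\Lambda_n(x)|=o_P(\delta_n), \tag{2.3}$$

$$T_n=\int_0^1\Lambda_n(x)^2x^{\eta-2}dx+o_P(\delta_n^2). \tag{2.4}$$

The integral in (2.4) is $O_P(\delta_n^2)$, by (5.2) below.

**Theorem 2.2.** *Assume (1.2) with $\gamma>-1/2$. For every intermediate sequence there are versions of the sample and Brownian bridges $B_n$ with the following properties.*

*(i) Relation (2.4) holds under (2.2), and (2.3) holds with*

$$h(x)=\begin{cases}x^{-\nu},\quad\nu<1/2,&\text{if }\gamma>0,\\ (1+|\log x|)^\tau,\quad\tau>0,&\text{if }\gamma=0,\\ x^{-\nu},\quad\nu<|\gamma|,&\text{if }\gamma<0.\end{cases}$$

*(ii) Relation (2.3) holds with $h(x)=x^{-\nu}$ for all $\nu<1/2$, and (2.4) for all $\eta>0$, in each of these cases:*

- *$\gamma=0$ and $\log k=O(\log(1/|A_n|))$;*
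- *$\gamma<0$, $\rho<0$, and either $A>0$ eventually or $A_n=o(k^\gamma)$.*

The next two theorems show that both parts are sharp for $\gamma\le0$.

**Theorem 2.3.** *Assume (1.2) with $-1/2<\gamma<0$, $\rho<0$ and $A<0$ eventually, and suppose that $A_n$ is not $o(k^\gamma)$. Then (2.3) fails for $h(x)=x^{-\nu}$ with $\nu>|\gamma|$, and (2.4) fails for $\eta<1+2\gamma$. If moreover $A_n\log k\to0$, they also fail for $\nu=|\gamma|$ and $\eta=1+2\gamma$.*

**Theorem 2.4.** *Let $h:(0,1]\to(0,\infty)$ be nonincreasing and not $O((1+|\log x|)^\tau)$ for any $\tau$. Let $\omega(y)\to\infty$ as $y\to\infty$. Then there are a d.f. satisfying (1.2) with $\gamma=\rho=0$ and $A>0$, an intermediate sequence with*

$$\log k\le\omega(1/A_n)\log(1/A_n)\quad\text{eventually},$$

*and a subsequence along which, for all $p>0$ and $\eta<1$,*

$$\delta_n^{-p}\inf_{\xi,\sigma,b}\ \sup_{0<x\le1}h(x)|D_n(x;\xi,\sigma,b)|\xrightarrow{P}\infty,\qquad \delta_n^{-p}\inf_{\xi,\sigma,b}T_n(\xi,\sigma,b)\xrightarrow{P}\infty.$$

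**Remark 2.1.** The infima cover all estimators and all deterministic normalizations. Thus Corollary 2.1 of DHL cannot be extended to all intermediate sequences with a heavier weight either. On the other hand, (1.3) implies $\log k=O(\log(1/|A_n|))$, so for ML estimators the restriction $\eta\ge1$ is unnecessary under (1.3).

For $\gamma\le0$, the behavior of the estimator depends on

$$g_n=\gamma+\frac{a(t_n)}{X_{n,n}-X_{n-k,n}}.$$

Put $r=(1-\rho)(1+\gamma-\rho)$, and let $\beta=1/r$ if $\gamma=0$ and $\beta=\rho(1+\gamma)(1+2\gamma)/((\gamma+\rho)r)$ if $\gamma<0$.

**Proposition 2.1.** *Assume (1.2) with $\gamma>-1/2$. For every intermediate sequence, $\hat\sigma-1=O_P(\delta_n)$ and*

$$\hat\gamma-\gamma=\frac{N_n}{\sqrt k}+\frac{1+\gamma}{r}A_n+\frac{J_n}{1+\gamma}+o_P(\delta_n).$$

*Here $N_n$ is asymptotically centered normal, $J_n=0$ if $\gamma>0$, and $J_n=(-\beta A_n-g_n)_+$ if $\gamma\le0$.*

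Under (1.3), $J_n$ vanishes with probability tending to one, which gives the classical expansion.

**Example 2.1.** Let $F$ be standard normal and $k=\lfloor n^\kappa\rfloor$ with $3/4<\kappa<1$. The fitted distribution has a finite endpoint, which exceeds $X_{n,n}$ by only $O_P((\log n)^{7/2}/k)$. For every $\eta<1$ there is $C>0$ with $P\{T_n>\exp(C\log^2n)\}\to1$.

**Example 2.2.** The reversed Burr distribution simulated by DHL has $U(t)=1-(t-1)^{-1/4}$. Let $\eta\le1/3$ and $k=\lfloor n^\kappa\rfloor$. Then $T_n\xrightarrow{P}0$ for $0<\kappa<4/5$, whereas $T_n\xrightarrow{P}\infty$ for $4/5<\kappa<1$.

Both examples are verified in Section 6.

## 3 Bounds for the Normalized Excesses

Write $Q_t(z)=(U(te^z)-U(t))/a(t)$ and $\gamma_\pm=\max(\pm\gamma,0)$. Recall that $a\sim\tilde a$ is regularly varying with index $\gamma$, and that $t^{-\gamma}a(t)$ has a finite positive limit if (1.2) holds with $\rho<0$. For these facts and the Potter bounds, see de Haan and Ferreira (2006).

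**Lemma 3.1.** *Let $F\in D(G_\gamma)$ and $\epsilon,d>0$. There is $C$ such that, for large $t$ and all $z\ge0$,*

$$Q_t(z)\le Ce^{(\gamma_++\epsilon)z},\qquad \min\{1+\gamma Q_t(z),\ Q_t(z+d)-Q_t(z)\}\ge C^{-1}e^{(\gamma-\epsilon)z}.$$

*Under (1.2), $(Q_t-\varphi_\gamma)/A(t)\to\Psi$ locally uniformly, and*

$$|Q_t(z)-\varphi_\gamma(z)|\le C|A(t)|e^{(\gamma_++\epsilon)z}.$$

**Proof.** We have

$$Q_t(z+d)-Q_t(z)=\frac{a(te^z)}{a(t)}Q_{te^z}(d). \tag{3.1}$$

The Potter bounds give the lower bound for the increments and, by summation, the upper bound for $Q_t$. The bound for $1+\gamma Q_t$ follows from that for the increments if $\gamma>0$, and is trivial if $\gamma=0$. If $\gamma<0$, use $1+\gamma Q_t(z)=a(te^z)/a(t)$.

Under (1.2), first normalize by $\tilde a$. Then (3.1) with $z=d=1$ gives $\tilde a(te)/\tilde a(t)=e^\gamma+O(A(t))$. Hence $r_j=e^{-\gamma j}\tilde a(te^j)/\tilde a(t)$ satisfies

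$$|r_{j+1}-r_j|\le Cr_j|A(te^j)|\le C'|A(t)|e^{\epsilon j},$$

so that $r_j-1=O(|A(t)|e^{\epsilon j})$. By (3.1), the increment of $Q_t-\varphi_\gamma$ over $[j,j+y]$ is $O(|A(t)|e^{(\gamma+\epsilon)j})$, uniformly in $j\ge0$ and $y\in[0,1]$. Summation proves the claim for $\tilde a$.

If $\gamma<0$, these bounds are summable for small $\epsilon$. So (1.2) extends to $z=\infty$, where $H(\infty)=1/(\gamma(\gamma+\rho))$. Thus $\tilde a/a=1+(1+o(1))A/(\gamma+\rho)$. Passing to $a$ preserves the bound and changes the limit to $H+\varphi_\gamma/(\gamma+\rho)=\Psi$. □

From now on, $K$ denotes a positive $O_P(1)$ variable, which may depend on $\epsilon$ and change between occurrences. Inequalities are understood to hold with probability tending to one. The symbol $\asymp$ means that a ratio is bounded away from $0$ and $\infty$ in probability.

The $k$ excesses of the $E_i$ over $E_{n-k,n}$, in random order, are i.i.d. standard exponentials $Z_1,\dots,Z_k$, and $t_nk/n\xrightarrow{P}1$. Put $Q=Q_{t_n}$ and $Y_i=Q(Z_i)$. The $Y_i$ are the excesses $W_i$, reordered and divided by $a(t_n)$. Let $*$ be the index of the largest $Z_i$, so that $Z_*=\log k+O_P(1)$.

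Let $G_n(z)=k^{-1}\#\{i:Z_i>z\}$. We use two classical facts (Shorack and Wellner, 1986; Csörgő and Horváth, 1993): for suitable versions and Brownian bridges $B_n$, and all $\nu<1/2$,

$$\sup_{z\ge0}e^zG_n(z)=O_P(1),\qquad\sup_{z\ge0}e^{\nu z}\big|\sqrt k(G_n(z)-e^{-z})-B_n(e^{-z})\big|\xrightarrow{P}0. \tag{3.2}$$

The next lemma shows that only the largest observation can come unusually close to a fitted endpoint.

**Lemma 3.2.** *Let $F\in D(G_\gamma)$, $\gamma\le0$ and $\epsilon>0$. Then*

$$(1+\theta Y_i)^{-1}\le Ke^{(|\gamma|+\epsilon)Z_i}\qquad\text{for all }i\ne*\text{ and all }\theta>-1/Y_*.$$

**Proof.** The left side is at most $1+Y_i/(Y_*-Y_i)$. With probability $e^{-d}$, we have $Z_*\ge Z_i+d$ for all $i\ne*$. On this event Lemma 3.1 gives the bound, with a constant depending on $d$. Let $d\downarrow0$. □

## 4 The Likelihood Equations Near the Boundary

In this section $F\in D(G_\gamma)$ with $\gamma>-1/2$. As in Grimshaw (1993) and Zhou (2009), we reduce (2.1) to one equation in $\hat\theta=\hat\gamma/\hat\sigma$. Define

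$$\lambda(\theta,y)=\frac{\log(1+\theta y)}\theta=\int_0^1\frac{y\,dv}{1+v\theta y},\qquad\mu(\theta,y)=-\partial_\theta\lambda(\theta,y).$$

Let $\lambda_n(\theta)$ and $\mu_n(\theta)$ be their averages over $Y_1,\dots,Y_k$, and put $f_n=(1+\theta\lambda_n)\mu_n-\lambda_n^2$. Since

$$\theta^2f_n(\theta)=(1+\theta\lambda_n(\theta))\frac1k\sum_i\frac1{1+\theta Y_i}-1,$$

the equations (2.1) are equivalent to $f_n(\hat\theta)=0$ and $\hat\sigma=\lambda_n(\hat\theta)$. This includes the case $\hat\theta=0$. Put

$$c=\frac1{(1+\gamma)^2(1+2\gamma)},\qquad M(\theta)=\frac{Y_*^2}{k(1+\theta Y_*)}\,1_{\{\gamma\le0\}}.$$

**Lemma 4.1.** *We have $\lambda_n(\gamma)\xrightarrow{P}1$, $f_n(\gamma)\xrightarrow{P}0$ and $M(\gamma)=o_P(k^{-1/2})$. If $\theta_n\xrightarrow{P}\gamma$ and $1+\theta_nY_*\ge k^{-2}$, then*

$$\lambda_n(\theta_n)=\lambda_n(\gamma)-\frac{1+o_P(1)}{1+\gamma}(\theta_n-\gamma)+o_P(k^{-1/2}),$$

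$$f_n(\theta_n)=f_n(\gamma)-(c+o_P(1))(\theta_n-\gamma)+(1+\gamma+o_P(1))M(\theta_n)+o_P(k^{-1/2}).$$

**Proof.** A superscript $\circ$ indicates that the term $i=*$ is omitted from the averages. For $j=0,1,2$,

$$|\partial_\theta^j\lambda(\theta,y)|=j!\int_0^1\frac{v^jy^{j+1}}{(1+v\theta y)^{j+1}}dv\le2(1+y)^3\max\{1,(1+\theta y)^{-2}\}.$$

For $\theta>0$ the left side is also at most $j!\,\theta^{-j}\lambda(\theta,y)$. Use the first bound if $\gamma\le0$ and the second if $\gamma>0$. By Lemmas 3.1 and 3.2, the derivatives at $y=Y_i$, $i\ne*$, are bounded by $Ke^{(2\gamma_-+\epsilon)Z_i}$, uniformly for $\theta$ between $\gamma$ and $\theta_n$.

Now $2\gamma_-<1$, and $Q\to\varphi_\gamma$ locally uniformly in probability. Truncation and the law of large numbers therefore show that $\lambda_n^\circ$, $\mu_n^\circ$ and $(\lambda_n^\circ)''$ converge uniformly on this interval to the corresponding expectations at $(\gamma,\varphi_\gamma(Z_1))$. These are

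$$1,\qquad\frac1{1+\gamma},\qquad\frac4{(1+\gamma)(1+2\gamma)}.$$

Hence $f_n^\circ\to0$ and

$$(f_n^\circ)'\to\frac1{(1+\gamma)^2}+\frac2{1+\gamma}-\frac4{1+2\gamma}=-c,$$

uniformly in probability.

It remains to restore the omitted term. For $\gamma>0$ it contributes $O_P(k^{-1}\log k)$. For $\gamma\le0$, Lemma 3.1 gives

$$Y_*\le Kk^\epsilon,\qquad1+\gamma Y_*\ge k^{\gamma-\epsilon}/K, \tag{4.1}$$

so $M(\gamma)=o_P(k^{-1/2})$. With $w=\theta Y_*$,

$$\lambda(\theta,Y_*)=Y_*\frac{\log(1+w)}w,\qquad\mu(\theta,Y_*)-kM(\theta)=Y_*^2\,\frac{\log(1+w)-w}{w^2}.$$

Both are $O_P(k^{2\epsilon}\log k)$ when $1+w\ge k^{-2}$. Thus, at $\gamma$ and at $\theta_n$,

$$\lambda_n=\lambda_n^\circ+o_P(k^{-1/2}),\qquad f_n=f_n^\circ+(1+\theta\lambda_n)M+o_P(k^{-1/2}).$$

The mean value theorem completes the proof. □

**Lemma 4.2.** *An ML estimator exists. Put $d_n=|f_n(\gamma)|+k^{-1/2}$, and let $J_n'=(-f_n(\gamma)/c-g_n)_+$ if $\gamma\le0$ and $J_n'=0$ otherwise. Every ML estimator satisfies*

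$$\hat\theta-\gamma=\frac{f_n(\gamma)}c+J_n'+o_P(d_n),\qquad M(\hat\theta)=\frac{cJ_n'}{1+\gamma}+o_P(d_n),$$

$$\hat\sigma=\lambda_n(\gamma)-\frac{\hat\theta-\gamma}{1+\gamma}+o_P(d_n).$$

**Proof.** Choose $\epsilon_n\downarrow0$ with $d_n=o_P(\epsilon_n)$. Since $M$ is nonincreasing, Lemma 4.1 gives $f_n(\gamma+\epsilon_n)<0$. If $\gamma>0$, it also gives $f_n(\gamma-\epsilon_n)>0$. If $\gamma\le0$, take $\theta_n=(k^{-2}-1)/Y_*$. Then $\theta_n\xrightarrow{P}\gamma$ and $M(\theta_n)=kY_*^2\xrightarrow{P}\infty$, so $f_n(\theta_n)>0$. In both cases there is a root in between, and it is consistent by Lemma 4.1.

For any ML estimator, the second equation in (2.1) implies $1+\hat\theta Y_*\ge(1+\hat\gamma)/k$. Hence Lemma 4.1 applies:

$$(c+o_P(1))(\hat\theta-\gamma)=f_n(\gamma)+(1+\gamma+o_P(1))M(\hat\theta)+o_P(k^{-1/2}). \tag{4.2}$$

This proves the first formula if $\gamma>0$.

Let $\gamma\le0$, so that $g_n=\gamma+1/Y_*$. From $M\ge0$ and $\hat\theta>-1/Y_*$ we obtain

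$$\hat\theta-\gamma\ge\max\{f_n(\gamma)/c,-g_n\}-o_P(d_n). \tag{4.3}$$

For the reverse inequality, choose $L_n\to\infty$ with $L_nM(\gamma)=o_P(k^{-1/2})$. Where $M(\hat\theta)\le L_nM(\gamma)$, (4.2) gives $\hat\theta-\gamma=f_n(\gamma)/c+o_P(d_n)$. Elsewhere, the identity $M(\theta)(\theta-\gamma+g_n)=Y_*/k$ gives

$$\hat\theta-\gamma<-g_n(1-1/L_n).$$

There (4.3) forces $g_n=O_P(d_n)$, so $\hat\theta-\gamma\le-g_n+o_P(d_n)$. Thus (4.3) is an equality up to $o_P(d_n)$, which is the first formula. The other two follow from (4.2) and Lemma 4.1. □

**Proof of Proposition 2.1.** We have $\partial_y\lambda(\gamma,y)=(1+\gamma y)^{-1}$ and $\partial_y\mu(\gamma,y)=y(1+\gamma y)^{-2}$. By Lemma 3.1, replacing $Y_i$ by $\varphi_\gamma(Z_i)$ changes either function by at most $K|A_n|e^{(2\gamma_-+\epsilon)Z_i}$. The truncation argument of Lemma 4.1 gives, with $Z=Z_1$,

$$\lambda_n(\gamma)=1+k^{-1/2}N_n'+A_n\,\mathbb E[e^{-\gamma Z}\Psi(Z)]+o_P(\delta_n),$$

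$$\mu_n(\gamma)=\frac1{1+\gamma}+k^{-1/2}N_n''+A_n\,\mathbb E[\varphi_\gamma(Z)e^{-2\gamma Z}\Psi(Z)]+o_P(\delta_n).$$

Here $(N_n',N_n'')$ is a normalized sum of centered i.i.d. vectors with finite variances. Furthermore,

$$f_n(\gamma)=-\frac{2+\gamma}{1+\gamma}(\lambda_n(\gamma)-1)+(1+\gamma)\Big(\mu_n(\gamma)-\frac1{1+\gamma}\Big)+o_P(\delta_n).$$

So $d_n=O_P(\delta_n)$, and Lemma 4.2 yields $\hat\sigma-1=O_P(\delta_n)$ and

$$\hat\gamma-\gamma=\frac{f_n(\gamma)/c+J_n'}{1+\gamma}+\gamma(\lambda_n(\gamma)-1)+o_P(\delta_n). \tag{4.4}$$

With $H$ in place of $\Psi$, the two expectations are

$$\frac1{(1+\gamma)(1-\rho)}\qquad\text{and}\qquad\frac{3+2\gamma-2\rho}{(1+\gamma)(1+2\gamma)r}.$$

The coefficient of $A_n$ is then $(1+\gamma+\gamma\rho)/r$ in $f_n(\gamma)/c$, and $(1+\gamma)/r$ in (4.4), apart from $J_n'$. For $\gamma<0$, the extra term $\varphi_\gamma/(\gamma+\rho)$ in $\Psi$ subtracts $\gamma/(\gamma+\rho)$ from the first coefficient and leaves the second unchanged. Thus, for $\gamma\le0$,

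$$f_n(\gamma)/c=(\beta+o_P(1))A_n+O_P(k^{-1/2}). \tag{4.5}$$

By (4.1), $\sqrt k\,g_n\xrightarrow{P}\infty$. So wherever $J_n$ or $J_n'$ is positive, $k^{-1/2}=o_P(|A_n|)$. Hence $J_n'=J_n+o_P(\delta_n)$, and the result follows from (4.4). □

## 5 Weighted Approximations: Proofs

Put $\hat Q(u)=\hat\sigma\varphi_{\hat\gamma}(u)$. The fitted exponential residuals are $R_i=\hat Q^{-1}(Y_i)=\lambda(\hat\theta,Y_i)/\hat\sigma$. With $S_n(u)=k^{-1}\#\{i:R_i>u\}$,

$$D_n(e^{-u})=S_n(u)-e^{-u},\qquad T_n=\int_0^\infty(S_n(u)-e^{-u})^2e^{(1-\eta)u}du.$$

If $\gamma\le0$ and $\hat\gamma<0$, then

$$e^{|\hat\gamma|R_*}=(1+\hat\theta Y_*)^{-1}=kM(\hat\theta)/Y_*^2. \tag{5.1}$$

**Lemma 5.1.** *Let $F\in D(G_\gamma)$, $\gamma>-1/2$ and $\epsilon>0$. The bound $R_i\le(1+\epsilon)Z_i+K$ holds for all $i$ if $\gamma>0$, and for all $i\ne*$ if $\gamma<0$. If $\gamma=0$, then $R_i\le Ke^{\epsilon Z_i}$ for all $i$.*

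**Proof.** For $\gamma\ne0$, apply Lemma 3.1 or Lemma 3.2 to $R_i=\hat\gamma^{-1}\log(1+\hat\theta Y_i)$. For $\gamma=0$ and $i\ne*$, apply both lemmas to $\lambda(\theta,y)\le y\max\{1,(1+\theta y)^{-1}\}$. Finally, $1+\hat\theta Y_*\ge k^{-2}$ gives $R_*\le KY_*\log k\le Ke^{\epsilon Z_*}$. □

**Proof of Theorem 2.1, first assertion.** By consistency, $S_n(u)\to e^{-u}$ locally uniformly in probability. It therefore suffices to bound $S_n$ by $K$ times a function that is square integrable against $e^{(1-\eta)u}du$.

Lemma 5.1 and (3.2) give $S_n(u)\le Ke^{-(1-\epsilon)u}$ if $\gamma>0$, and $S_n(u)\le K(1+u)^{-1/\epsilon}$ if $\gamma=0$. If $\gamma<0$, the second likelihood equation reads $k^{-1}\sum e^{|\hat\gamma|R_i}=1/(1+\hat\gamma)$. Markov's inequality then gives $S_n(u)\le Ke^{(\gamma+\epsilon)u}$. Under (2.2), these bounds suffice for small $\epsilon$. □

**Proof of Theorem 2.2.** Proposition 2.1 implies, for small $\epsilon>0$,

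$$|\Lambda_n(e^{-u})|\le K\delta_ne^{-(1/2-\epsilon)u},\qquad u\ge0. \tag{5.2}$$

By the Cauchy–Schwarz inequality, (2.3) implies (2.4) whenever $\int_0^1h(x)^{-2}x^{\eta-2}dx<\infty$. This gives the stated ranges of $\eta$, so we only need to prove (2.3).

*Step 1: bounded $u$.* Lemma 3.1 and a Taylor expansion give $Q(u)-\hat Q(u)=e^{\gamma u}\zeta_n(u)+o_P(\delta_n)$, locally uniformly. Fix $L$. Since $Q$ is monotone and $\Psi$ is continuous, there is $\epsilon_n=o_P(\delta_n)$ such that, on $[0,L]$,

$$G_n(u-\zeta_n(u)+\epsilon_n)\le S_n(u)\le G_n(u-\zeta_n(u)-\epsilon_n).$$

By (3.2) and continuity of the Brownian bridge,

$$\sup_{0\le u\le L}|D_n(e^{-u})-\Lambda_n(e^{-u})|=o_P(\delta_n). \tag{5.3}$$

*Step 2: large $u$.* Both $|Q(u)-\varphi_\gamma(u)|$ and $|\hat Q(u)-\varphi_\gamma(u)|$ are at most $K\delta_ne^{(\gamma_++\epsilon)u}$. Let $\Delta(u)=K_1\delta_ne^{(\gamma_-+\epsilon)u}$, where $K_1$ is a large multiple of this $K$, and define $u_n$ by $\Delta(u_n)=1$. Since $\varphi_\gamma'(u)=e^{\gamma u}$,

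$$G_n(u+\Delta(u))\le S_n(u)\le G_n(u-\Delta(u)),\qquad u\le u_n.$$

Using (3.2) and $\gamma_-<1/2$, we get

$$|D_n(e^{-u})|\le K\delta_ne^{-(1/2-\epsilon)u},\qquad u\le u_n.$$

For $u>u_n$ and small $\epsilon$,

$$e^{-(1-\epsilon)u}\le\Delta(u)e^{-(1-\epsilon)u}\le K\delta_ne^{-u/2}.$$

Residuals with $R_i\le(1+\epsilon)Z_i+K$ contribute at most $Ke^{-(1-\epsilon)u}$ to $S_n(u)$. If all residuals with $i\ne*$ satisfy this bound, then

$$|D_n(e^{-u})|\le K\delta_ne^{-(1/2-\epsilon)u}+k^{-1}1_{\{u<R_*\}},\qquad u\ge0. \tag{5.4}$$

If $R_*$ satisfies it too, the last term can be omitted.

*Step 3: part (i).* For $\gamma>0$, combine Lemma 5.1 with (5.2)–(5.4) and let $L\to\infty$.

For $\gamma<0$ and $0\le\nu<|\gamma|$, the same argument applies, because (5.1) and $M(\hat\theta)=O_P(\delta_n)$ give

$$k^{-1}e^{\nu R_*}\le Kk^{-1}(k\delta_n)^{\nu/|\hat\gamma|}=o_P(\delta_n).$$

For $\gamma=0$ and $u>u_n$, we have both $S_n(u)\le G_n(u_n-1)\le K\delta_n^{1/\epsilon}$ and $S_n(u)\le K(1+u)^{-1/\epsilon}$. Their geometric mean, together with Step 2, yields

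$$|D_n(e^{-u})|\le K\delta_n(1+u)^{-1/(2\epsilon)},\qquad u\ge0.$$

Choose $\epsilon$ small enough that $1/(2\epsilon)>\tau$, and conclude as before.

*Step 4: part (ii).* It suffices to show that $R_i\le(1+\epsilon)Z_i+K$ for all $i$.

In the first case, $\delta_n=O(k^{-d})$ for some $d>0$. Lemma 3.1 and Proposition 2.1 give $\hat\theta Y_*\xrightarrow{P}0$ and $\max_i|R_i-Z_i|\le K\delta_nk^{d/2}=o_P(1)$.

In the second case, $\rho<0$ implies

$$g_n=\frac{a(t_ne^{Z_*})}{a(t_n)Y_*}=(1+o_P(1))\,|\gamma|\,k^\gamma(ke^{-Z_*})^{|\gamma|}, \tag{5.5}$$

where $ke^{-Z_*}$ is asymptotically standard exponential. Since $\beta>0$, Lemma 4.2 and (4.5) give $(\hat\theta-\gamma)_-=o_P(k^\gamma)$. Hence $1+\hat\theta Y_*=Y_*(\hat\theta-\gamma+g_n)\ge k^\gamma/K$. This is the required bound for $R_*$, and Lemma 5.1 covers the other residuals. □

## 6 Lower Bounds: Proofs

If $ke^{-R_*}\xrightarrow{P}0$ and $\eta<1$, the largest observation alone gives

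$$D_n(e^{-u})\ge\frac1{2k}\quad\text{on }[R_*-1,R_*),\qquad T_n\ge\frac{e^{(1-\eta)(R_*-1)}}{4k^2}. \tag{6.1}$$

**Proof of Theorem 2.3.** Pass to a subsequence on which $k^{|\gamma|}|A_n|$ is bounded away from zero. Then $\delta_n\sim|A_n|$. By (5.5), the event $\Omega_n=\{g_n\le\beta|A_n|/2\}$ has probability bounded away from zero. On $\Omega_n$ we have $J_n\ge\beta|A_n|/2$, so Lemma 4.2 and (5.1) give

$$e^{|\hat\gamma|R_*}\asymp k|A_n|. \tag{6.2}$$

Since $k|A_n|$ is at least of order $k^{1+\gamma}$ and $(1+\gamma)/|\gamma|>1$, (6.1) applies.

We may assume $\nu<1/2$. If $\nu>|\gamma|$, then $e^{\nu R_*}/(k\delta_n)\to\infty$ in probability on $\Omega_n$. If $\nu=|\gamma|$ and $A_n\log k\to0$, then $(\hat\gamma-\gamma)R_*\xrightarrow{P}0$, so this ratio is still bounded away from zero. By (5.2), $e^{\nu u}\Lambda_n(e^{-u})=o_P(\delta_n)$ on $[R_*-1,R_*)$. Thus (2.3) fails.

For (2.4), put $\nu=(1-\eta)/2$. By (5.3), the contributions of $u\le L$ to the two integrals agree up to $o_P(\delta_n^2)$. The rest of the integral of $\Lambda_n^2$ is at most $K\delta_n^2e^{-\eta L/2}$. On $\Omega_n$, the rest of $T_n$ includes the interval $[R_*-1,R_*)$, which contributes at least a fixed multiple of $\delta_n^2$. Taking $L$ large shows that (2.4) fails. □

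For the examples we use the following criterion. If $q(s)=U(e^s)$ is twice continuously differentiable and $\alpha=q''/q'-\gamma$, then

$$\frac{q(s+z)-q(s)}{q'(s)}=\int_0^z\exp\Big(\gamma y+\int_0^y\alpha(s+v)\,dv\Big)dy. \tag{6.3}$$

So (1.2) holds with $\tilde a(t)=q'(\log t)$ and $A(t)=\alpha(\log t)$, provided that $\alpha(s)\to0$ and $\alpha(s+v)/\alpha(s)\to e^{\rho v}$ locally uniformly.

**Verification of Example 2.1.** The expansion of Mills' ratio gives $q(s)\sim\sqrt{2s}$, $q'(s)\sim1/\sqrt{2s}$ and $\alpha(s)\sim-1/(2s)$. Hence $\gamma=\rho=0$ and $\beta=1$. With $s=(1-\kappa)\log n$,

$$A_n\sim-\frac1{2s},\qquad\frac1{g_n}=Y_*=(1+o_P(1))\,2s\big((1-\kappa)^{-1/2}-1\big).$$

The last factor exceeds one exactly when $\kappa>3/4$. Then $J_n\asymp1/\log n$, and so $M(\hat\theta)\asymp1/\log n$ and $\hat\gamma=-(1+o_P(1))/Y_*$. By (5.1),

$$1+\hat\theta Y_*\asymp\frac{\log^3n}k,\qquad R_*=(1+o_P(1))Y_*\log k.$$

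The bound for $T_n$ follows from (6.1). The fitted endpoint exceeds $X_{n,n}$ by $a(t_n)(1+\hat\theta Y_*)/|\hat\theta|\asymp(\log n)^{7/2}/k$. □

**Verification of Example 2.2.** Here $\gamma=-1/4$, $\rho=-1$ and $A(t)=-5/(4(t-1))$. For $\kappa<4/5$, Theorem 2.2(ii) applies. For $\kappa>4/5$ we have $P(\Omega_n)\to1$, and (6.1) and (6.2) give

$$T_n\ge n^{4(1-\eta)(2\kappa-1)-2\kappa+o_P(1)}\ge n^{(10\kappa-8)/3+o_P(1)}\xrightarrow{P}\infty.\qquad\square$$

**Proof of Theorem 2.1, second assertion.** Example 2.1 settles $\gamma=0$. For $\gamma<0$, we cover all $\eta\le1+2\gamma$ by making the fitted endpoint approach the maximum while $\hat\gamma>\gamma$. For large $s$, let

$$U(e^s)=-\exp\Big(\gamma s-\frac{\sin s+2\cos s}s\Big).$$

This function is eventually increasing, and $-U$ is regularly varying with index $\gamma$. Thus $F\in D(G_\gamma)$.

Put $s_n=2\pi\lfloor\sqrt{\log n}\rfloor$ and $k=\lfloor ne^{-s_n}\rfloor$. Then $\log t_n=s_n+o_P(1)$, and

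$$s_n\big[\log(1+\gamma Q(z))-\gamma z\big]\xrightarrow{P}v(z):=2-2\cos z-\sin z,$$

boundedly and locally uniformly. With $m=1+\gamma\in(1/2,1)$,

$$\mathbb E\,v(Z)=\frac12,\qquad\mathbb E[e^{-\gamma Z}v(Z)]=\frac{2-m}{m(m^2+1)}.$$

As $k^{-1/2}=o(1/s_n)$, it follows that

$$s_n(\gamma\lambda_n(\gamma)-\gamma)\xrightarrow{P}\frac12,\qquad s_n\gamma^2f_n(\gamma)\xrightarrow{P}\frac{(1-m)(1-3m)}{2m(m^2+1)}<0.$$

Also $g_n=O_P(k^\gamma)=o_P(1/s_n)$. Lemma 4.2 now gives

$$\hat\theta=\gamma+o_P(1/s_n),\qquad M(\hat\theta)\asymp1/s_n,\qquad\hat\gamma=\gamma+\frac{1/2+o_P(1)}{s_n}.$$

By (5.1),

$$|\gamma|R_*\ge\Big(1+\frac1{2s_n}\Big)(\log k-\log s_n-K).$$

Since $(\log k)/s_n\asymp s_n$, we get $|\gamma|R_*-\log k\xrightarrow{P}\infty$. Because $1-\eta\ge2|\gamma|$, (6.1) shows that $T_n\xrightarrow{P}\infty$. □

**Proof of Theorem 2.4.** We construct a tail that is extremely close to exponential at certain thresholds and much heavier further out, within the range of the sample.

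*Construction.* Choose an increasing sequence $u_j\ge e^j$ with

$$h(e^{-u_j})\ge u_j^{j^2+4j},\qquad\omega(u_j^j)\ge j+4.$$

Put $\alpha_j=u_j^{-j}$ and $\ell_j=\lceil u_j^{j^2+3j}\rceil$. Define a positive continuous function $\alpha$ on $[0,\infty)$ in stages. Stage $j$ starts at $s_j$, where $s_1=0$, with $\alpha(s_j)=\alpha_j$, and has four parts:

1. $\log\alpha$ increases with slope $1/j$ until $\alpha=1/j$. This takes a length of at most $j^2\log u_j$.
2. $\alpha$ stays constant for a length $2j\log u_j$.
3. $\log\alpha$ decreases with slope $-1/j$ until $\alpha=\alpha_{j+1}$.
4. $\alpha$ stays constant up to a point $s_{j+1}$ with $e^{s_{j+1}}\in\mathbb N$.

Let $U(e^s)=q(s)=\int_0^s\exp(\int_0^y\alpha)\,dy$. By (6.3), condition (1.2) holds with $\gamma=\rho=0$ and $A(t)=\alpha(\log t)$.

At $n_j=\ell_je^{s_j}$ take $k=\ell_j$. Then $A_n=\alpha_j$, $\delta_n\le2u_j^{-j}$ and $\log k\le(j+4)\log(1/A_n)$. For all other $n$ take

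$$k=\Big\lfloor\min\Big\{\sqrt n,\ 1/\sup_{t\ge\sqrt n}A(t)\Big\}\Big\rfloor.$$

This sequence is intermediate and satisfies the required growth bound.

*A likely event.* Let $n=n_j$ and $Q_j(z)=(q(s_j+z)-q(s_j))/q'(s_j)$. Since $E_{n,n}-s_j=\log k+O_P(1)$, this difference exceeds $(j^2+2j)\log u_j+1$ with probability tending to one. Now $q'$ is increasing and is multiplied by $u_j^2$ in part 2 of stage $j$. Hence

$$Q_j(E_{n,n}-s_j)\ge u_j^2. \tag{6.4}$$

With probability tending to one we also have, for all $z\in[0,4]$,

$$|Q_j(z)-z|\le1/u_j,\qquad\big|k^{-1}\#\{i:E_i>s_j+z\}-e^{-z}\big|\le1/u_j, \tag{6.5}$$

because the left sides are uniformly $O(\alpha_j)$ and $O_P(k^{-1/2})$. We work on the event where (6.4) and (6.5) hold. It does not depend on the parameters.

*The bound.* Fix $(\xi,\sigma,b)$ and put

$$y(u)=\frac{b+\sigma\varphi_\xi(u)-q(s_j)}{q'(s_j)},\qquad S(u)=k^{-1}\#\{i:Q_j(E_i-s_j)>y(u)\}.$$

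Then $D_n(e^{-u};\xi,\sigma,b)=S(u)-e^{-u}$. We distinguish two cases.

Case (i): $|S(u)-e^{-u}|>1/u_j$ for some $u\in\{1,2,3\}$. The weighted supremum is at least $h(1)/u_j$. Since $S$ is monotone, the deviation is at least $1/(2u_j)$ on an adjacent interval of length $1/(2u_j)$. So $T_n(\xi,\sigma,b)\ge1/(8u_j^3)$.

Case (ii): all three deviations are at most $1/u_j$. By (6.5), $y(u)=u+O(1/u_j)$ for $u=1,2,3$, with an absolute constant. Therefore

$$e^\xi=\frac{y(3)-y(2)}{y(2)-y(1)}=1+O(1/u_j),$$

$$y(u_j)=y(1)+(y(2)-y(1))\frac{\varphi_\xi(u_j-1)}{\varphi_\xi(1)}=O(u_j).$$

For large $j$, (6.4) gives $S(u)\ge1/k$ for all $u\le u_j$. Since $j\le\log u_j$, we have $\log k=O(\log^3u_j)$. Thus $S(u)-e^{-u}\ge1/(2k)$ on $[u_j-1,u_j]$. The weighted supremum is at least $h(e^{-u_j})/(2k)$, and $T_n(\xi,\sigma,b)\ge e^{(1-\eta)(u_j-1)}/(4k^2)$. Both bounds tend to infinity.

For large $j$, both infima are therefore at least $1/(8u_j^3)$. Since $\delta_n\le2u_j^{-j}$, the theorem follows. □
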